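# On the Average-Case Complexity of Finding an Optimal Diverse and Representative Committee in Large Random Elections

Claude

*Autonomous unpublished manuscript*

## Abstract

Diversity and representation constraints are a common way to make multiwinner elections fair. Recent work showed that finding the best committee under such constraints is NP-hard for separable positional rules, but its hard elections are specially built. We show that hardness persists when all ballots are independent and uniformly random.

We allow any nonconstant positional rule. Our elections have $m$ candidates, $m/2$ seats, and $p$ equal populations of at least $m^{16}$ voters each, where $p$ lies between $(\ln m)^{1/3}$ and a small power of $m$. We identify a window of representation quotas in which a feasible committee is easy to find but an exactly optimal one is hard to find. When $p$ is a small power of $m$, the task is at least as hard as approximating worst-case lattice problems within polynomial factors. Assuming exponential hardness of the short integer solution problem, it is hard already for $p=\omega(\ln m\ln\ln m)$. For $p=O(\ln m/\ln\ln m)$, it can be solved in polynomial time with high probability.

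## 1 Introduction

Fairness in committee elections is often expressed through quotas. Diversity quotas reserve seats for groups of candidates, and representation quotas reserve seats for the favorites of populations of voters. The DiRe model of Relia (2021) combines the two. Its winner determination problem, DRCWD, asks for the highest-scoring committee that meets every quota.

Relia (2022) showed that DRCWD is NP-hard for separable positional rules with any positive numbers of candidate and voter attributes, and asked for realistic settings in which it becomes tractable. However, NP-hardness says nothing about typical elections. It also leaves open whether the difficulty lies only in meeting the quotas.

A standard test case is the impartial culture, in which all ballots are independent and uniform. We determine how far the hardness extends to this setting when populations are large and half of the candidates are elected. A random committee contains about $m/4$ members of each population's winning committee. We therefore write the common quota as $\frac m4(1+\beta/\sqrt p)$. Let $\kappa\approx0.798$ be the mean absolute value of a standard normal variable, so that $\kappa^2\approx0.637$. For $(\ln m)^{1/3}\le p\le m^\delta$, with a small constant $\delta$, we obtain the following classification.

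| Quota | Populations | Outcome |
|---|---|---|
| $\beta<\kappa^2$ | whole range | The unconstrained winner meets the quotas |
| $\kappa^2<\beta<\kappa$ | $O(\ln m/\ln\ln m)$ | An optimum can be found in polynomial time |
| $\kappa^2<\beta<\kappa$ | $\omega(\ln m\ln\ln m)$ | Hard, under the exponential SIS assumption |
| $\kappa^2<\beta<\kappa$ | a power of $m$ | Hard, if worst-case lattice problems are hard |
| $\beta>\kappa$ | whole range | No committee meets the quotas |

The first, second and last rows hold with high probability. Our main contribution is the lower bound in the other two rows. It holds although a feasible committee is easy to find, and it excludes even success probability $m^{-1/2}$.

The idea is that maximizing the score turns the quotas into equations. We prove that an optimal committee meets every quota exactly. The optima of two slightly different elections then differ by a sparse integer solution of a random homogeneous linear system. Finding such a solution is a lattice problem.

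## 2 Related Work

### 2.1 Constrained Multiwinner Elections and Worst-Case Complexity

Bredereck et al. (2018) and Celis et al. (2018) studied the complexity of diversity constraints. Relia (2021, 2022) added representation constraints and proved NP-hardness by reductions from vertex cover. These lower bounds concern worst-case instances.

### 2.2 Random Elections, Random Integer Programs, and Lattices

Random ballots can remove hardness. Dodgson winners, for example, are usually easy to find under the impartial culture when voters greatly outnumber candidates (Homan and Hemaspaandra 2009). Xia and Zheng (2022) proved hardness of several rules in semi-random models, where an adversary chooses the ballot distributions.

Our analysis of optimal committees builds on work on random integer programs. Dyer and Frieze (1989) repaired a rounded linear programming solution with variables of small reduced cost, using a second-moment argument. Borst, Dadush and Mikulincer (2023) showed that for discrete constraints the repair can keep tight constraints exactly tight, and used rejection sampling to regularize the columns. We adapt these ideas to constraints that are determined by the same ballots as the objective. That line of work yields algorithms for a fixed number of constraints (Dey, Dubey and Molinaro 2021).

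Worst-case to average-case reductions for lattices are due to Ajtai (1996) and Micciancio and Regev (2007). Vafa and Vaikuntanathan (2025) obtained one for the symmetric perceptron, a feasibility problem with two-sided random constraints. Del Pia (2026) obtained lattice hardness for specially constructed 0/1 programs. Running a solver twice on correlated inputs is familiar from the forking lemma (Pointcheval and Stern 2000).

Our work is closest to Relia (2022), Borst, Dadush and Mikulincer (2023), and Vafa and Vaikuntanathan (2025). It differs in that (i) no adversary chooses the ballots or the quotas, (ii) the constraints are one-sided and easy to satisfy, and (iii) the lower bound is matched by an algorithm, up to a factor of roughly $(\ln\ln m)^2$ in the number of populations.

## 3 Preliminaries and Notation

**Multiwinner Elections.** There are $m$ candidates, and each voter ranks all of them. A committee is a set of $k$ candidates.

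**Multiwinner Voting Rules.** A positional rule has a vector $s_1\ge\dots\ge s_m$ of integers, computable in time polynomial in $m$. We assume only that $s_1>s_m$. A voter gives $s_j$ points to the candidate in position $j$. The score of a committee is the total score of its members.

**Candidate Groups and Voter Populations.** Each of $\mu$ candidate attributes partitions the candidates into groups. Each of $\pi$ voter attributes partitions the voters into populations. The winning committee $W_i$ of population $i$ consists of the $k$ candidates with the highest scores in that population, with ties broken by a fixed order. A *DiRe committee* contains a prescribed minimum number of members of each group and of each $W_i$. DRCWD asks for a DiRe committee of maximum score.

**Random Elections.** Fix a rational $\beta>0$. In the distribution $\mathrm{IC}(m,p,\beta)$:

- $m$ is even, $k=m/2$, $\mu=0$ and $\pi=1$;
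- there are $p$ populations of $\nu$ voters each, where $\nu=\nu(m)\ge m^{16}$ is polynomially bounded;
- all ballots are independent and uniform;
- every population has quota $l=\lceil\frac m4(1+\beta/\sqrt p)\rceil$.

Corollary 3 treats other values of $\mu$ and $\pi$. Throughout, $m\to\infty$ and
$$(\ln m)^{1/3}\le p\le m^{\delta}.$$
In particular, $\ln m\le p^3$. Constants may depend on $\beta$. The constant $\delta>0$ is chosen last, so small that each of the finitely many powers of $p$ appearing in the proofs is $o(m^{1/6})$. "With high probability" (w.h.p.) means with probability $1-O(m^{-2})$.

**Lattice Problems.** In the short integer solution problem $\mathrm{SIS}(d,q,N,B)$, we are given a uniform matrix $H\in\mathbb Z_q^{d\times N}$. We must find a nonzero $y\in\mathbb Z^N$ with $Hy\equiv0\pmod q$ and $\|y\|_2\le B$.

*Fact 1 (Micciancio and Regev 2007).* For polynomially bounded $N(d)$ and $B(d)$, there is a polynomial $q_0(d)$ with the following property. Suppose that, for a polynomially bounded $q\ge q_0$, SIS can be solved in randomized polynomial time with inverse-polynomial probability. Then the shortest independent vectors problem (SIVP) can be approximated within a polynomial factor, on every $d$-dimensional lattice, in randomized polynomial time.

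The *exponential SIS assumption* states that for every $c$ there is a $c'$ such that no algorithm solves $\mathrm{SIS}(d,2^{\lceil c'\log_2d\rceil},d^c,d^c)$ in time $2^{o(d)}$ with probability $2^{-o(d)}$, even for infinitely many $d$.

**Probabilistic Tools.** Besides textbook inequalities, we use three results.

*Fact 2 (Zhai 2018).* Let $\nu$ i.i.d. vectors in $\mathbb R^n$ have mean zero and norm at most $B$. Their sum divided by $\sqrt\nu$ is within quadratic Wasserstein distance $5\sqrt nB(1+\ln\nu)/\sqrt\nu$ of the centered Gaussian with the same covariance.

*Fact 3 (Vapnik–Chervonenkis; see Boucheron, Bousquet and Lugosi 2005).* Suppose a family of events induces at most $\Gamma$ subsets on any $2m$ points. Given $m$ i.i.d. samples, with probability at least $1-2\epsilon$, every event in the family has probability $P$ and empirical frequency $\hat P$ satisfying
$$|P-\hat P|\le2\sqrt{\max(P,\hat P)\ln(4\Gamma/\epsilon)/m}.$$

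*Fact 4 (leftover hash lemma; Håstad et al. 1999).* Let $h$ be a universal hash function from a set $X$ to a set $Y$, and let $x\in X$ be uniform. Then $(h,h(x))$ is within total variation distance $\frac12\sqrt{|Y|/|X|}$ of $(h,\text{uniform})$.

## 4 Classification of Average-Case Complexity

We first locate the range of feasible quotas. We then describe optimal committees, and derive both the algorithm and the lower bound from that description.

### 4.1 Feasibility

Encode a committee $W$ by $x\in\{\pm1\}^m$, with $x_c=1$ exactly when $c\in W$. Thus $\sum_cx_c=0$. Encode $W_i$ in the same way by $\xi_i=(\xi_{ic})_c$, and write $\xi^c=(\xi_{ic})_i$. Then $|W\cap W_i|=(m+\langle\xi_i,x\rangle)/4$, so the quotas read
$$\langle\xi_i,x\rangle\ge L,\qquad\text{where } L=4l-m\in[\beta m/\sqrt p,\ \beta m/\sqrt p+4).$$

Put $\tau=m^{-1/3}$ and $\eta=p\tau$. Call $z\in\mathbb R^p$ *clear* if $|z_i|\ge\tau$ for all $i$.

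**Lemma 1.** *The election can be coupled with independent standard normal variables $Z_{ic}$ so that, w.h.p., the following hold.*

1. *There are $\sigma>0$ and $u_1,\dots,u_p$ such that the numbers $Y_{ic}=\mathrm{score}_i(c)/\sigma+u_i$ satisfy $|Y_{ic}-Z_{ic}|\le m^{-5}$. Here $\mathrm{score}_i(c)$ is the score of $c$ in population $i$.*
2. *No population has tied candidates, and $\xi_{ic}=\operatorname{sgn}(Z_{ic}-t_i)$ for some $t_i\in(-\tau,\tau)$.*
3. *All but $O(\eta m)$ of the columns $Z^c=(Z_{ic})_i$ are clear.*
4. *The numbers $S_c=\sum_iY_{ic}$ satisfy $\sum_c|S_c|=O(m\sqrt p)$.*

*Proof.* Center a voter's vector of points and scale it to have norm $\sqrt{m-1}$. It lies in the hyperplane orthogonal to the all-ones vector. By symmetry, it has mean zero and identity covariance on that hyperplane.

By Fact 2, each population's normalized sum is within Wasserstein distance $m^{-6.5}$ of a standard Gaussian on the hyperplane. Adding an independent Gaussian multiple of the all-ones vector makes this Gaussian standard on $\mathbb R^m$. Couple the populations independently. By Markov's inequality, (1) fails with probability at most $pm^{-3}$.

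With probability $1-O(pm^{-3})$, any two entries in a row of $Z$ differ by more than $2m^{-5}$. The rows of $Y$ and $Z$ are then ordered identically. Hoeffding's inequality places the two middle entries of every row in $(-\tau,\tau)$, which gives (2). It also gives (3), since a column fails to be clear with probability at most $\eta$.

Finally, $\sum_c(\sum_iZ_{ic})^2/p$ is chi-squared with $m$ degrees of freedom, so it is at most $2m$ w.h.p. Cauchy–Schwarz gives (4). ∎

Maximizing the committee score is the same as maximizing $\langle S,x\rangle$. For $\lambda\in\mathbb R^p_{\ge0}$, $\theta\in\mathbb R$ and $t\in\mathbb R^p$, define
$$r_c=S_c+\langle\lambda,\xi^c\rangle-\theta,\qquad\rho_t(z)=\sum_i\bigl(z_i+\lambda_i\operatorname{sgn}(z_i-t_i)\bigr)-\theta,\qquad\rho=\rho_0.$$
For the thresholds $t$ of Lemma 1, we have $|r_c-\rho_t(Z^c)|\le m^{-4}$. If $Z^c$ is clear, then $\rho_t(Z^c)=\rho(Z^c)$.

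From now on, $z$ denotes a standard Gaussian vector in $\mathbb R^p$. We need two estimates.

**Uniform counts.** Consider Boolean combinations of a bounded number of the following events: $z$ is clear, or a threshold condition holds on $\rho_t(z)$, on $\langle\lambda,\operatorname{sgn}z\rangle$, or on a coordinate $z_i$. All parameters are allowed to vary.

On $2m$ points, $t$ produces $m^{O(p)}$ sign patterns. Given such a pattern, each condition is a halfspace condition in $O(p)$ parameters. So the family induces $m^{O(p)}$ subsets. By Fact 3, w.h.p. every such event $F$ satisfies
$$\bigl|\#\{c:Z^c\in F\}-m\Pr(F)\bigr|=O\bigl(p^2\sqrt{m\Pr(F)}+p^4\bigr)=O(\eta m).\tag{1}$$

**Anti-concentration.** For $\lambda\ge0$, any $t$, any $j\le p$ and any interval $I$,
$$\Pr\Bigl(\sum_{i\le j}\bigl(z_i+\lambda_i\operatorname{sgn}(z_i-t_i)\bigr)\in I\Bigr)\le\frac{\kappa|I|}{2\sqrt j}.\tag{2}$$
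To see this, condition on the component of $(z_1,\dots,z_j)$ orthogonal to the all-ones vector. The remaining coordinate is standard normal, with density at most $\kappa/2$. The sum increases in that coordinate at rate at least $\sqrt j$.

**Lemma 2.** *W.h.p., the following hold for all $\lambda\ge0$ and $\theta$.*

1. *For every $u\ge0$, at most $O(mu+p^4)$ candidates have $|r_c|\le u$.*
2. *Let $x\in[-1,1]^m$ satisfy $x_c=\operatorname{sgn}r_c$ whenever $r_c\ne0$. Put $R_i=\rho(z)-z_i-\lambda_i\operatorname{sgn}z_i$. Then, for every $i$,*
$$\langle\xi_i,x\rangle/m=\Pr\bigl(|R_i|<|z_i|+\lambda_i\bigr)+O(\eta).$$

*Proof.* For the first part, apply (1) and (2) to the event $|\rho_t(z)|\le u+m^{-4}$.

For the second, all but $O(\eta m)$ candidates have a clear column and $|r_c|>m^{-4}$. For these candidates, $\xi_{ic}x_c=\operatorname{sgn}Z_{ic}\cdot\operatorname{sgn}\rho(Z^c)$. By (1), the average is $\mathbb E[\operatorname{sgn}z_i\cdot\operatorname{sgn}\rho(z)]+O(\eta)$. Averaging over the sign of $z_i$, with $|z_i|$ and $R_i$ fixed, gives the stated probability. ∎

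**Theorem 1.** *For $\mathrm{IC}(m,p,\beta)$, the following hold w.h.p.*

1. *If $\beta<\kappa^2$, every highest-scoring committee is a DiRe committee.*
2. *If $\beta<\kappa$, a randomized polynomial-time algorithm finds a DiRe committee.*
3. *If $\beta>\kappa$, there is no DiRe committee.*

*Proof.* For the first part, take $\lambda=0$ and let $\theta$ be the $k$-th largest $S_c$. We have $\Pr(\sum_iz_i>1/2)=1/2-\Omega(p^{-1/2})$, so (1) and symmetry give $|\theta|\le1$. Every highest-scoring committee satisfies the hypothesis of Lemma 2(2). Here $R_i$ is normal with mean $-\theta$ and variance $p-1$. Hence $\langle\xi_i,x\rangle=(\kappa^2+o(1))m/\sqrt p>L$.

For the other parts, let $u_c$ be the majority sign of $\xi^c$, with ties broken by a fair coin. On clear columns, $\xi^c$ equals the uniform sign vector $\operatorname{sgn}Z^c$. The majority of $p$ uniform signs has mean zero. Its correlation with each sign is
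$$\tfrac1p\,\mathbb E\Bigl|\sum_i\operatorname{sgn}z_i\Bigr|=(\kappa+o(1))/\sqrt p.$$
By Hoeffding's inequality and Lemma 1, w.h.p. $\sum_cu_c=O(\eta m)$ and
$$\langle\xi_i,u\rangle=(\kappa+o(1))m/\sqrt p\quad\text{for all }i.\tag{3}$$
Changing $O(\eta m)$ signs turns $u$ into a committee that still satisfies (3). This proves the second part.

For the third, every committee $x$ satisfies
$$\sum_i\langle\xi_i,x\rangle\le\sum_c\Bigl|\sum_i\xi_{ic}\Bigr|=\sum_i\langle\xi_i,u\rangle=(\kappa+o(1))m\sqrt p<pL.\qquad∎$$

### 4.2 Optimal Committees

For the rest of the paper, fix $\kappa^2<\beta<\kappa$. Consider the linear program
$$\max\Bigl\{\langle S,x\rangle:\ x\in[-1,1]^m,\ \sum_cx_c=0,\ \langle\xi_i,x\rangle\ge L\text{ for all }i\Bigr\}.$$
It is feasible w.h.p. Let $\hat x$ be an optimal vertex, and let $(\lambda,\theta)$ be optimal dual multipliers. Whenever $\sum_cx_c=0$,
$$\langle S,x\rangle=\sum_c|r_c|-L\|\lambda\|_1-\operatorname{loss}(x),\tag{4}$$
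where
$$\operatorname{loss}(x)=\sum_c\bigl(|r_c|-r_cx_c\bigr)+\sum_i\lambda_i\bigl(\langle\xi_i,x\rangle-L\bigr).$$
For feasible $x$, every term of the loss is nonnegative. Strong duality gives $\operatorname{loss}(\hat x)=0$.

**Lemma 3.** *There is a constant $K$ such that, w.h.p., every optimal dual solution satisfies $\|(\lambda,\theta)\|_2\le K\sqrt p$ and $\lambda_i\ge(\beta-\kappa^2)/2$ for all $i$.*

*Proof.* Let $u$ be a committee satisfying (3). Then
$$(\kappa-\beta-o(1))\frac m{\sqrt p}\|\lambda\|_1\le\operatorname{loss}(u)=\langle S,\hat x-u\rangle=O(m\sqrt p).$$
So $\|\lambda\|_1=O(p)$. Applying (4) to $\hat x$ gives $\sum_c|r_c|=O(m\sqrt p)$. It follows that
$$\sum_c|\langle\lambda,\xi^c\rangle-\theta|=O(m\sqrt p).$$

For fixed parameters, $X=\langle\lambda,\operatorname{sgn}z\rangle-\theta$ satisfies $\mathbb EX^2=\|(\lambda,\theta)\|_2^2$ and $\mathbb EX^4\le3(\mathbb EX^2)^2$. By Paley–Zygmund, $|X|\ge\frac12\|(\lambda,\theta)\|_2$ with probability at least $3/16$. By (1), at least $m/6$ terms of the last sum are this large. This proves the norm bound.

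Next, apply Lemma 2(2) to $\hat x$, and apply (2) to $R_i$. We obtain
$$\frac\beta{\sqrt p}\le\frac{\langle\xi_i,\hat x\rangle}m\le\frac{\kappa(\kappa+\lambda_i)}{\sqrt{p-1}}+O(\eta).$$
Thus $\kappa\lambda_i\ge\beta-\kappa^2-o(1)$. ∎

Call a pair $(\lambda,\theta)$ *bounded* if $\lambda\ge0$ and $\|(\lambda,\theta)\|_2\le K\sqrt p$. Put $\kappa'=\mathbb E[\,|z_1|\mid|z_1|\ge\tau\,]\le1$. For a bounded pair and a constant $\alpha\ge1$, call $a\in\{\pm1\}^p$ *$\alpha$-typical* if
$$\Bigl|\sum_i(\lambda_i+\kappa')a_i\Bigr|\le\alpha\sqrt{p\ln p}.$$
By Hoeffding's inequality, a uniform $a$ fails to be $\alpha$-typical with probability at most
$$2p^{-\alpha^2/(2(K+1)^2)}.\tag{5}$$

**Lemma 4.** *For every $\alpha\ge1$, there is a positive integer $C(\alpha)$ such that, for every bounded pair, every $\alpha$-typical $a$ and every interval $I\subseteq[-2,2]$,*
$$\Pr\bigl(z\text{ is clear},\ |z_1|\in[4,5],\ \rho(z)\in I\ \big|\ \operatorname{sgn}z=a\bigr)\ge p^{-C(\alpha)}|I|.$$

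*Proof.* The first two conditions hold with probability $\Omega(1)$. Condition on them and on $z_1$. Then $\rho(z)$ is a translate of
$$X=\sum_{i\ge2}a_i(|z_i|-\kappa')$$
by at most $\alpha\sqrt{p\ln p}+K\sqrt p+5$. It therefore suffices to show that $X$ has density at least $p^{-O(1)}$ on $[-D,D]$, where $D=(\alpha+1)\sqrt{p\ln p}$.

The summands are independent, centered and log-concave. Their variances are bounded away from zero and at most $1$, and their third absolute moments are bounded. Split them into $\lceil\ln p\rceil$ nearly equal blocks. By Berry–Esseen, each block sum exceeds $D/\lceil\ln p\rceil$ with probability bounded below by a positive constant. Hence $\Pr(X\ge D)\ge p^{-C'}$ for a constant $C'$. Likewise, $\Pr(X\le-D)\ge p^{-C'}$.

Chebyshev's inequality gives $\Pr(|X|>p^{C'+1})\le p^{-C'}/2$. So the density is at least $p^{-2C'-1}/2$ at some point to the right of $D$, and at some point to the left of $-D$. The density is log-concave, so the same bound holds between these points. ∎

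Fix the parameters
$$g=p^{C(1)+5},\qquad h=2g+p+1,\qquad T=2ph^2.$$
The next lemma follows the second-moment method of Dyer and Frieze (1989).

**Lemma 5.** *Let $a_{jj'}$ and $a'_{jj'}$, for $j,j'\in[T]$, be independent uniform vectors in $\{0,1\}^p$. Let $v\in\mathbb Z^p$ with $\|v\|_\infty\le h$. With probability at least $1/6$, some map $f:[T]\to[T]$ satisfies*
$$\sum_j\bigl(a_{jf(j)}-a'_{jf(j)}\bigr)=v.$$

*Proof.* Let $X$ count such maps, and put $q_n(u)=4^{-n}\binom{2n}{n+u}$. A fixed map succeeds with probability $Q=\prod_iq_T(v_i)$. Since
$$\frac{q_T(u)}{q_T(0)}=\prod_{i=1}^{|u|}\Bigl(1-\frac{2i-1}{T+i}\Bigr)\ge1-\frac{u^2}T,$$
we have $Q\ge q_T(0)^p/2$.

Two maps that agree in exactly $j$ places both succeed with probability at most $Q\,q_{T-j}(0)^p$. The function $j\mapsto\ln(q_{T-j}(0)/q_T(0))$ is convex, because $q_{n-1}(0)/q_n(0)=2n/(2n-1)$ decreases in $n$. It vanishes at $0$ and is at most $\ln(2\sqrt T)$ at $T$. Therefore
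$$q_{T-j}(0)^p/Q\le2(2\sqrt T)^{pj/T}\le2\cdot2^j.$$

For two uniform maps, $j$ is binomial with parameters $T$ and $1/T$. Thus $\mathbb EX^2/(\mathbb EX)^2\le2(1+1/T)^T\le2e$, and $\Pr(X>0)\ge1/(2e)>1/6$. ∎

Using (5), choose a constant $\alpha$ so that a uniform sign vector fails to be $\alpha$-typical with probability at most $1/(40T^2)$. Put
$$w=400hT^2p^{C(\alpha)}/m,\qquad\gamma=6w(h+2T)=p^{O(1)}/m.$$
A *$v$-exchange* is a pair $(D^-,D^+)$ of sets of $T$ candidates such that:

- $r_c\in[-3w,0)$ on $D^-$, and $r_c\in(0,3w]$ on $D^+$;
- $|D^-\cap W_i|-|D^+\cap W_i|=v_i$ for every $i$.

**Lemma 6.** *W.h.p., for every bounded pair and every $v\in\mathbb Z^p$ with $\|v\|_\infty\le h$, there are $3h$ pairwise disjoint $v$-exchanges.*

*Proof.* First fix the pair and $v$. We use auxiliary coins to give some candidates a mark $+$ or $-$.

A candidate is eligible for the mark $\pm$ if $Z^c$ is clear, $\operatorname{sgn}Z^c$ is $\alpha$-typical, and $\rho(Z^c)\in\pm[w,2w]$. Given any typical sign vector, Lemma 4 shows that eligibility for each mark has probability at least $p^{-C(\alpha)}w$. Mark eligible candidates with the probability that makes this conditional probability exactly $p^{-C(\alpha)}w$.

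The marks are independent across candidates. Given the marks, the sign vectors of marked candidates are independent and uniform among the typical vectors. The expected number of marks of each kind is at least $200hT^2$. So, except with probability $e^{-\Omega(h)}$, we can form $100h$ disjoint batches, each with $T^2$ marks of each kind.

The sign vectors in a batch are within total variation distance $1/20$ of independent uniform vectors. Read them as $0/1$ vectors and apply Lemma 5. With probability at least $1/6-1/20>1/10$, the batch contains $T$ candidates of each kind whose vectors have difference of sums $v$. The batches are independent, so at least $3h$ succeed, except with probability $e^{-\Omega(h)}$.

Take a union bound over $v$ and over bounded pairs with coordinates in $m^{-2}\mathbb Z$. There are $m^{O(p)}=e^{O(p^4)}$ choices, whereas $h\ge p^5$.

Finally, round an arbitrary bounded pair toward zero onto this grid. This changes $\rho$ by at most $(p+1)m^{-2}=o(w)$. On clear columns, $\xi^c=\operatorname{sgn}Z^c$ and $|r_c-\rho(Z^c)|\le m^{-4}$. The successful batches therefore give $v$-exchanges for the original pair. ∎

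We can now describe optimal committees. The description survives arbitrary changes to a few scores.

**Lemma 7.** *W.h.p., the following holds for every optimal dual solution $(\lambda,\theta)$. Let $S'$ agree with $S$ outside a set $J$ of at most $2g$ candidates, and put $r'=r+S'-S$. Then every DiRe committee $x$ maximizing $\langle S',x\rangle$*

1. *contains exactly $l$ members of every $W_i$, and*
2. *has $x_c=\operatorname{sgn}r'_c$ whenever $|r'_c|>\gamma$.*

*Moreover, $B=\{c:|r_c|\le\gamma\}$ has size at most $p^{C_1}$ for a constant integer $C_1$.*

*Proof.* Identity (4) also holds for $S'$ and $r'$. Denote its loss by $\operatorname{loss}'$. We construct a DiRe committee with $\operatorname{loss}'\le\gamma$.

The vertex $\hat x$ has at most $p+1$ coordinates in $(-1,1)$. Every quota is tight at $\hat x$, since every $\lambda_i$ is positive. On these coordinates and on $J$, replace $\hat x_c$ by a sign that agrees with $r'_c$, choosing arbitrarily if $r'_c=0$. The resulting $x^1\in\{\pm1\}^m$ satisfies
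$$r'_cx^1_c=|r'_c|\ \text{ for all }c,\qquad\Bigl|\sum_cx^1_c\Bigr|\le2h,\qquad|\langle\xi_i,x^1\rangle-L|\le2h.$$

The $0$-exchanges of Lemma 6 supply at least $h$ candidates outside $J$ with $r_c\in(0,3w]$, and at least $h$ with $r_c\in[-3w,0)$. Flip at most $h$ of them to make the coordinate sum zero. Call the resulting committee $W^2$. Its deficits $v_i=l-|W^2\cap W_i|$ satisfy $|v_i|\le h$.

At most $2g+h<3h$ of the disjoint $v$-exchanges meet $J$ or a flipped candidate. Take one that does not, remove $D^+$ from $W^2$, and add $D^-$. Every quota is now met exactly. We made at most $h+2T$ flips, each costing at most $6w$. Hence $\operatorname{loss}'\le\gamma$.

An optimal committee therefore also has $\operatorname{loss}'\le\gamma$. Exceeding quota $i$ would contribute at least $4\lambda_i>\gamma$, by Lemma 3. A wrong sign at $c$ would contribute $2|r'_c|$. This proves both assertions. The bound on $B$ is Lemma 2(1). ∎

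### 4.3 Complexity

**Theorem 2.** *If $\kappa^2<\beta<\kappa$, an algorithm running in time $p^{O(p)}\operatorname{poly}(m)$ solves DRCWD on $\mathrm{IC}(m,p,\beta)$ w.h.p. Its running time is polynomial when $p=O(\ln m/\ln\ln m)$.*

*Proof.* Solve the linear program with the original scores. This only multiplies the $r_c$ by a positive constant. Keep undecided the $p^{C_1}$ candidates with the smallest $|r_c|$, and decide all others by the sign of $r_c$. By Lemma 7 with $J=\emptyset$, every optimal committee agrees with these decisions.

Optimize over the undecided candidates by dynamic programming. A state records how many have been selected in total and how many from each $W_i$. There are at most $(p^{C_1}+1)^{p+1}$ states. ∎

We now prove the lower bound.

**Theorem 3.** *If $\kappa^2<\beta<\kappa$, there is a constant $C_2$ such that the following holds for all large even $m$ and all $(\ln m)^{1/3}\le p\le m^\delta$. Suppose a randomized algorithm runs in time $\mathcal T$ and outputs an optimal DiRe committee of $\mathrm{IC}(m,p,\beta)$ with probability $\varepsilon=\Omega(m^{-1/2})$. Then, for all positive integers $d,b$ with $db\le p$, the problem*
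$$\mathrm{SIS}(d,2^b,p^4,p^{C_2})$$
*can be solved in time $2\mathcal T+\operatorname{poly}(m)$ with probability at least $\varepsilon^2/4$.*

*Proof.* Let $q=2^b$, and let $H\in\mathbb Z_q^{d\times p^4}$ be the SIS instance.

**PART I: Construction**

**Binary Matrix:** Draw a uniform $R\in\{0,1\}^{p^4\times m}$. Replace each row of $HR\bmod q$ by its $b$ rows of binary digits. Append uniform binary rows to obtain $M\in\{0,1\}^{p\times m}$.

**Winning Committees:** If row $i$ of $M$ has $k+e_i$ ones, flip a uniformly chosen set of $|e_i|$ entries holding its majority value. Call the resulting matrix $A$. The support $A_i$ of its $i$-th row has size $k$.

**Voters and Preferences:** For each population $i$, draw $\nu$ uniform ballots and find its top $k$ candidates, breaking ties uniformly at random. Relabel the candidates in these ballots by a uniformly random permutation that maps this set onto $A_i$. Call the resulting election $E_0$.

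**Two Elections:** Choose $g$ disjoint ordered pairs of candidates uniformly from $A_1$, and let $J$ be their union. For each pair, toss a fair coin. On heads, interchange its two candidates in every ballot of population 1. This produces an election $E$. Repeat from $E_0$ with fresh coins to produce $E'$.

**Representation Constraints:** In both elections, use committee size $k$ and quota $l$.

**Output:** Run the algorithm independently on $E$ and $E'$, obtaining $x$ and $x'$. Put $y=(x-x')/2$ and output $Ry$.

**PART II: Proof of Correctness**

For Claims 1–3, suppose that $M$ is exactly uniform.

**Claim 1.** *Both $E$ and $E'$ have distribution $\mathrm{IC}(m,p,\beta)$. Both outputs are optimal with probability at least $\varepsilon^2$.*

By symmetry, the sets $A_i$ are independent uniform $k$-subsets. Each relabeling is therefore a uniform permutation, independent of the ballots to which it is applied. So $E_0$ has the required distribution.

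Given $A$ and the pairs, the law of $E_0$ is invariant under permuting $A_1$ within population 1. Hence $(E,A,\text{pairs})$ and $(E',A,\text{pairs})$ both have the law of $(E_0,A,\text{pairs})$.

Given $E_0$ and the pairs, the two runs are independent and identically distributed. Jensen's inequality gives the bound $\varepsilon^2$.

**Claim 2.** *With probability at least $\varepsilon^2-O(m^{-2})$, the vector $y\in\{0,\pm1\}^m$ is nonzero, satisfies $Ay=0$, and has at most $p^{C_1}+2g$ nonzero entries.*

Apply the preceding lemmas to $E$, and fix an optimal dual solution as a function of $E$. W.h.p. there are no ties within populations. Then both elections have $W_i=A_i$ for all $i$, and their scores differ only on $J$.

Suppose both outputs are optimal. By Lemma 7, both contain exactly $l$ members of each $A_i$, so $Ay=0$. The same lemma shows that they agree outside $B\cup J$.

It remains to show that they differ. Call $c\in W_1$ *high* if $Y_{1c}\ge3.9$ and $r_c\in[0.9,2.1]$. Call it *low* if $Y_{1c}\le0.9$.

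Use Lemma 4 with $\alpha=1$ and $I=[1,2]$. Almost half of all sign vectors are $1$-typical and have first coordinate $+1$. By (1), at least $mp^{-C(1)}/4$ candidates are high. Since $\Pr(\tau\le z_1\le0.8)>0.28$, at least $m/4$ candidates are low.

Given $E$ and $A$, the pairs are uniform, and $E'$ arises from $E$ by interchanging each pair independently with probability $1/2$. Expose the pairs one at a time. Each has conditional probability at least $p^{-C(1)}/10$ of being an interchanged pair of type (high, low). Such a pair therefore exists, except with probability $e^{-p^5/10}$.

Its high candidate $c$ has $r_c\ge0.9$ and $r'_c\le2.1-3=-0.9$. Lemma 7 gives $x_c=1$ and $x'_c=-1$. Thus $y\ne0$.

**Claim 3.** *With probability at least $(1-o(1))\varepsilon^2$, the conclusion of Claim 2 holds and also $My=0$.*

Given $A$, the entries flipped in passing from $M$ to $A$ are independent of both elections and both outputs. By symmetry, $e_i$ is independent of $A$. Given $A$ and $e_i$, the flipped entries of row $i$ form a uniform $|e_i|$-subset of either $A_i$ or its complement. A given entry was therefore flipped with probability at most $\mathbb E|e_i|/k\le m^{-1/2}$.

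So the columns in the support of $y$ contain a flipped entry with probability at most
$$p\,(p^{C_1}+2g)/\sqrt m=o(1).$$
If they contain none, then $My=Ay=0$.

**Claim 4.** *In the actual construction, $Ry$ solves the SIS instance with probability at least $\varepsilon^2/4$.*

The maps $u\mapsto Hu\bmod q$ form a universal family on $\{0,1\}^{p^4}$, since a nonzero difference of two inputs has an entry $\pm1$. Also $q^d\le2^p$. Applying Fact 4 to each column shows that $M$ is within distance $m2^{(p-p^4)/2}=O(m^{-2})$ of uniform. Claim 3 therefore remains valid.

Adding the digit rows with their binary weights shows that $My=0$ implies $HRy\equiv0\pmod q$. For a suitable constant $C_2$,
$$\|Ry\|_2\le p^2(p^{C_1}+2g)\le p^{C_2}.$$

Finally, we check that $Ry\ne0$ often enough. Except with probability $m2^{p-p^4}$, every column of $R$ shares its image under $H$ with another binary vector. Condition on $H$, on $HR\bmod q$, and on all coins other than $R$. This determines $y$, while the columns of $R$ remain independent and uniform in their fibers.

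If $y_c\ne0$, then for any values of the other columns, at most one value of column $c$ gives $Ry=0$. Thus $Ry\ne0$ with conditional probability at least $1/2$. The overall success probability is at least $(1/2-o(1))\varepsilon^2\ge\varepsilon^2/4$. ∎

In the following corollaries, $\kappa^2<\beta<\kappa$. A *solver* is a randomized polynomial-time algorithm that outputs an optimal DiRe committee with probability $\Omega(m^{-1/2})$ for all large even $m$.

**Corollary 1.** *Let $0<\delta'\le\delta$ and $p=\lfloor m^{\delta'}\rfloor$. If $\mathrm{IC}(m,p,\beta)$ has a solver, then SIVP can be approximated within a polynomial factor, on every lattice, in randomized polynomial time.*

*Proof.* Given $d$, take the least even $m$ with $p\ge d^2$. Then $m$, $p^4$ and $p^{C_2}$ are polynomial in $d$. Choose $b=O(\log d)$ so that $2^b$ is large enough for Fact 1. For large $d$ we have $db\le p$, so Theorem 3 applies. ∎

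**Corollary 2.** *Let $p\le m^\delta$ be a polynomial-time computable function of $m$ with $p=\omega(\ln m\ln\ln m)$. Under the exponential SIS assumption, $\mathrm{IC}(m,p,\beta)$ has no solver.*

*Proof.* Put $c=\lceil\max(8,2C_2)\rceil$, and let $c'$ be given by the assumption. Take $d=\lfloor p/(2c'\log_2p)\rfloor$ and $b=\lceil c'\log_2d\rceil$.

For large $m$, we have $db\le p\le d^2$, so $p^4\le d^c$ and $p^{C_2}\le d^c$. Discard the surplus columns of the SIS instance and apply Theorem 3. Since $d=\omega(\ln m)$, the running time is $2^{o(d)}$ and the success probability is $2^{-o(d)}$. ∎

**Corollary 3.** *Corollaries 1 and 2 extend to every fixed $\mu\ge0$ and $\pi\ge1$, with the attributes added as follows. The candidate attributes are any efficiently constructible partitions, independent of the ballots, into groups of size at least $5\ln m$, each with quota $1$. Voter attribute $j$ repeats the first voter partition with quota $l-j+1$.*

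*Proof.* The added representation constraints are redundant. In the original instance, break ties within populations at random, which w.h.p. changes nothing. Choose an optimal committee uniformly, or a uniform committee if the instance is infeasible.

By symmetry, this committee is a uniform $k$-subset. It misses some group with probability at most $\mu m2^{-5\ln m}=O(m^{-2})$. So w.h.p. the added constraints leave the optimal score unchanged. A solver for the enlarged instances is then a solver for the original ones. ∎

## 5 Conclusion

Under lattice assumptions, the hardness of DRCWD extends from constructed elections to almost all large impartial-culture elections in the window $\kappa^2<\beta<\kappa$, for every nonconstant positional rule. Outside the closed window, the quotas are w.h.p. either met by the unconstrained winner or impossible to meet. Inside it, under the exponential SIS assumption, the transition from easy to hard occurs at $(\ln m)^{1+o(1)}$ populations.

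The lower bound comes from the representation constraints and concerns exact optimization. It also uses committee size $m/2$ and very large populations, whose exponent $16$ we did not optimize. Future work could determine whether hardness persists for small populations, for smaller committees, or for committees whose score is only close to optimal.
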